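**A Short Primal-Dual 3-Approximation for the One-Warehouse Multiple-Retailer Problem with Monotone Holding Costs**

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In the One-Warehouse Multiple-Retailer Problem (OWMR), goods travel from a supplier through a warehouse to retailers with known demands, and orders must be scheduled so as to minimize fixed ordering costs plus holding costs. Pedrosa gave a primal-dual 5-approximation for holding costs that are the sum of a monotone warehouse term and a monotone retailer term, provided that each demand also satisfies one of three further conditions. We give a different primal-dual algorithm with a much shorter analysis. It has factor 3 against the same linear program, and it needs none of the three conditions. The retailers solve an interval covering problem greedily, and the warehouse orders whenever the demands after its last order have raised enough dual value to pay for another.

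**KEYWORDS.** approximation algorithm, inventory management, primal-dual, interval covering

**Main Area:** Combinatorial Optimization

## 1. Introduction

The *One-Warehouse Multiple-Retailer Problem* (OWMR) models a supply chain with two levels. A warehouse buys from an outside supplier, and retailers draw on the warehouse to meet demands that are known in advance. Each order has a fixed price, whatever its size, so ordering rarely saves on orders but increases the cost of keeping stock. If the warehouse cannot keep stock, one obtains the *Joint Replenishment Problem* (JRP), which is already NP-hard (Arkin et al., 1989).

Much depends on how the holding costs of the two levels are related. A common assumption is that one level is consistently the cheaper place to keep an item. Here the two costs are unrelated, so a shipment may be too early for the retailer or too late for the warehouse. For a fixed warehouse order and a fixed bound on both costs, however, the acceptable shipping times form an interval. Our proof is built on this observation.

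### 1.1. Related works

Levi et al. (2006) obtained a primal-dual 2-approximation for JRP by moving a "wave" backward in time. Levi et al. (2008) obtained factor 1.8 for OWMR by LP rounding, under assumptions that link the holding costs of the two levels. Stauffer et al. (2011) gave a simple combinatorial 2-approximation, also for linked costs, which Gayon et al. (2017) extended to further cost structures. It solves a separate lot-sizing problem at each location and then synchronizes the solutions. An example in Section 2 shows why this is not enough for independent costs.

The closest work is that of Pedrosa, who introduced the independent model and proved that it admits a primal-dual 5-approximation. His algorithm runs a wave with four kinds of events, prunes the orders of both levels, and repairs the result with a second round of retailer orders.

We use three known ideas. Cutting service costs into layers, and solving the resulting covering problem by a greedy dual, comes from Kolen (1983) and Hoffman et al. (1985). Our Lemma 1 is the interval case of their result, and we prove it in full. Repeating a retailer order at a neighboring warehouse order is the synchronization step of Levi et al. (2008) and Stauffer et al. (2011). Ordering when an accumulated cost reaches the setup cost goes back to the part-period rule (DeMatteis, 1968).

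### 1.2. Formal definition

There are $N$ retailers and $T$ periods, and we write $[t]=\{1,\dots,t\}$. A warehouse order costs $K_0\ge 0$, and an order of retailer $i$ costs $K_i\ge 0$. We are given a set $D\subseteq[N]\times[T]$ of *demand pairs*. A solution chooses the order times of every location. It serves each $(i,t)\in D$ by a warehouse order at a time $r$ and an order of retailer $i$ at a time $s$, with $r\le s\le t$. This incurs a holding cost $h^{it}_{rs}$, into which the size of the demand has been absorbed. We seek a solution of minimum total cost.

### 1.3. Our results

For the holding costs of Section 2, we construct in polynomial time a solution and a feasible solution of the standard dual program, such that the cost of the first is at most 3 times the value of the second. No linear programming solver is used. This proves Pedrosa's result, that OWMR with independent holding costs has a primal-dual 5-approximation, with a smaller factor and fewer hypotheses. We replace his algorithm, and make no new claim about it.

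The proof is shorter for two reasons. The warehouse orders are paid for by disjoint parts of the dual solution, so they need no pruning. The intervals of a retailer already account for the warehouse holding cost, so there are no unsatisfied demands to repair and no demand types to distinguish.

Sections 2 and 3 give the cost model and the linear program, Section 4 the algorithm, and Section 5 the proof.

## 2. Holding cost model

We assume that $h^{it}_{rs}=f^{it}_{rs}+g^{it}_s$, where the warehouse cost $f^{it}$ and the retailer cost $g^{it}$ are nonnegative and satisfy:

1. $f^{it}_{rr}=0$;
2. $f^{it}_{rs}\le f^{it}_{r's'}$ whenever $[r,s]\subseteq[r',s']$;
3. $g^{it}_s$ is nonincreasing in $s$.

These are the first three properties of Pedrosa's model. The fourth, which we drop, requires for each demand that $h^{it}_{rs}$ be nondecreasing in $s$, or nonincreasing in $s$, or that $f^{it}$ be subadditive.

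*Example (not used in the proof).* Even when $f$ is subadditive, a retailer cannot plan from $g$ alone. Take one retailer, $K_0=n\ge3$, $K_1=1$, and a demand at each odd $t\le 2n+1$. Let $g^{1t}_t=0$, $g^{1t}_{t-1}=1$, and $g^{1t}_s=n$ for $s<t-1$. Let $f^{1t}_{rs}=n$ if $r<s=t$, and $0$ otherwise. Ordering at both levels at time 1, and at the retailer at all even times, costs $3n+1$. The retailer's own lot-sizing optimum, however, orders at the odd times. If the retailer may order only at those times and at warehouse order times, then each demand $t\geq3$ forces either holding cost at least $n$ or a warehouse order in $\{t-1,t\}$. The total is then at least $n^2$.

## 3. A linear programming formulation

In the standard relaxation, $y_{0r}$ and $y_{is}$ represent the orders, and $x^{it}_{rs}$ represents serving $(i,t)$ through times $r$ and $s$. Below, $(i,t)$ ranges over $D$, and $1\le r\le s\le t$.

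$$
\begin{aligned}
\text{minimize}\quad & \sum_r K_0y_{0r}+\sum_{i,s}K_iy_{is}+\sum_{i,t,r,s}h^{it}_{rs}x^{it}_{rs}\\
\text{subject to}\quad & \sum_{r,s}x^{it}_{rs}\ge1,\qquad \sum_r x^{it}_{rs}\le y_{is},\qquad \sum_s x^{it}_{rs}\le y_{0r},\qquad x,y\ge0 .
\end{aligned}
$$

Its dual maximizes $\sum_{i,t}b^{it}$ over $b,l,z\ge0$ subject to

$$b^{it}\le h^{it}_{rs}+l^{it}_s+z^{it}_r\qquad\text{for all }(i,t)\in D,\ r\le s\le t, \tag{D1}$$

$$\sum_{t\ge s}l^{it}_s\le K_i\qquad\text{for all }i\in[N],\ s\in[T], \tag{D2}$$

$$\sum_i\sum_{t\ge r}z^{it}_r\le K_0\qquad\text{for all }r\in[T]. \tag{D3}$$

By weak duality, the value of any feasible $(b,l,z)$ is at most the cost of an optimal solution.

## 4. Primal-dual algorithm

The algorithm has three steps:

1. Build the dual solution forward in time, opening the warehouse orders along the way.
2. Prune the paid retailer orders.
3. Connect the demands.

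### 4.1. Dual ascent algorithm

**Layers.** For a demand $(i,t)$, let $0=c_0<\dots<c_m$ be the distinct values taken by $f^{it}$ and $g^{it}$, and let $c_{m+1}=c_m+K_0+K_i+1$. For $k=0,\dots,m$, create a *layer* of *height* $c_k$ and *weight* $c_{k+1}-c_k$. We write $(i_e,t_e)$, $\theta_e$ and $w_e$ for the demand, height and weight of a layer $e$. The weights telescope, so

$$\text{the layers of }(i,t)\text{ of height less than }c_k\text{ have total weight }c_k. \tag{1}$$

This remains true if a layer is split into two layers of the same height that share its weight.

**Windows.** Layers are inserted one at a time. On insertion, a layer $e$ of $(i,t)$ receives an *anchor* $r_e\le t$, which is the time of the latest warehouse order opened so far, or $0$ if there is none. Its *window* $I_e$ is empty if $r_e=0$, and otherwise

$$I_e=\{s\in[t]:\ g^{it}_s\le\theta_e\ \text{ and }\ f^{it}_{r_es}\le\theta_e\},$$

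where we set $f^{it}_{rs}=0$ for $s<r$. The first condition defines a suffix of $[t]$, and the second defines a prefix containing $r_e$. Hence

$$\text{a nonempty window }I_e\text{ is an interval whose right end lies in }[r_e,t_e]. \tag{2}$$

**Values.** Each inserted layer has a *value* $v_e$. The *load* of a retailer order $(i,s)$ is the total value of the layers with $i_e=i$ and $s\in I_e$. The order is *paid* if its load is $K_i$. The values are computed as follows.

> **Greedy.** Set all values to zero. Take first the layers with empty windows, and then the others by increasing right end, breaking ties by order of insertion. For each layer $e$ in turn, raise $v_e$ until $v_e=w_e$ or some order $(i_e,s)$ with $s\in I_e$ is paid.

**Main loop.** Greedy is run again whenever a layer is inserted or a weight is changed. At every moment, $Z$ denotes the total value of the inserted layers with $t_e>\rho$, where $\rho$ is the current anchor.

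1. Set $\rho\leftarrow0$ and $R\leftarrow\emptyset$.
2. For each of the original layers $e$, in nondecreasing order of $t_e$:
   - (a) Set $\delta\leftarrow K_0-Z$, and insert $e$ with anchor $\rho$.
   - (b) If now $Z>K_0$, then:
     - reduce the weight of $e$ to $\delta$, and split off the rest as a new layer $e'$;
     - set $\rho\leftarrow t_e$, and add $\rho$ to $R$;
     - insert $e'$ with the new anchor $\rho$.

The final values define the dual solution. With sums over the layers of $(i,t)$, and for $r,s\in[t]$, let

$$b^{it}=\sum_e v_e,\qquad l^{it}_s=\sum_{e:\ s\in I_e}v_e,\qquad z^{it}_r=\sum_{e:\ r_e<r}v_e .$$

### 4.2. Pruning phase

For each retailer $i$, start with $S_i=\emptyset$ and scan $s=T,\dots,1$. Add $s$ to $S_i$ if $(i,s)$ is paid, unless some layer of retailer $i$ with positive value has both $s$ and a member of $S_i$ in its window.

### 4.3. Connecting demand pairs

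The warehouse orders at the times in $R$. For each $s\in S_i$, retailer $i$ orders at time $s$, and also at time $s^+=\min\{r\in R:r\ge s\}$ if this exists. Each demand uses its cheapest pair of open orders.

## 5. Analysis

Let $X=(X_1,\dots,X_N)$ consist of a set of times for each retailer. We say that $X$ *hits* a layer $e$ if $X_{i_e}$ meets $I_e$, and *misses* it otherwise. Define

$$C(X)=\sum_iK_i|X_i|+\sum_{e\text{ missed by }X}w_e .$$

The first lemma says that Greedy and pruning minimize $C$ exactly.

**Lemma 1.** *For any set of inserted layers, let $v$ be computed by Greedy and $S=(S_1,\dots,S_N)$ by pruning. Then $S$ hits every layer with $v_e<w_e$, and $\sum_ev_e=C(S)=\min_XC(X)$.*

*Proof.* Suppose that $v_e<w_e$, and let $i=i_e$. When $v_e$ stopped growing, some order $(i,s)$ with $s\in I_e$ was paid. If $s\in S_i$, then $e$ is hit. Otherwise, some layer $d$ of retailer $i$ with $v_d>0$ has in its window both $s$ and a time $s'\in S_i$ with $s'>s$. Greedy did not take $d$ after $e$, since then the paid order $(i,s)$ would have kept $v_d$ at zero. So $I_e$ ends no earlier than $I_d$. Therefore $s'\in I_e$, and again $e$ is hit.

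No load at retailer $i$ exceeds $K_i$, and $v_e\le w_e$ for all $e$. Thus every $X$ satisfies

$$C(X)\ \ge\ \sum_ev_e\,|I_e\cap X_{i_e}|+\sum_{e\text{ missed by }X}v_e\ \ge\ \sum_ev_e .$$

For $X=S$, the first inequality is tight because the chosen orders are paid and the missed layers have $v_e=w_e$. The second is tight because pruning leaves at most one chosen time in the window of a layer with positive value. □

Next we pay for the warehouse. For $q\in R\cup\{0\}$, the *block* $B_q$ is the set of layers with $r_e=q<t_e$.

**Lemma 2.** *Whenever step 2(b) splits a layer $e$, we have $0\le\delta<w_e$. At the end, every block has total value at most $K_0$, and $K_0|R|\le\sum_ev_e$.*

*Proof.* Just after a split, all inserted layers have time at most $\rho$, so $Z=0$. It follows that $Z$ is the value of the current block $B_\rho$, and that $Z\le K_0$ between iterations. In particular, $\delta\ge0$.

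Once an inserted layer $d$ has $t_d\le\rho$, its value is final. Indeed, all layers inserted from then on have anchor at least $t_d$. By (2), each of them either has an empty window, and so affects no other value, or comes after $d$ in Greedy. Consequently, while $\rho$ is fixed, $Z$ changes by the same amount as the sum of all values.

Consider an iteration that splits $e$, and let $V(w)$ be the sum of all values if $e$ is inserted in step 2(a) with weight $w$. Then $V(0)$ is the sum before the insertion. By Lemma 1, separating the choices of $X$ that miss $e$ from those that hit it,

$$V(w)=\min\{\alpha+w,\ \beta\},$$

where $\alpha$ and $\beta$ do not depend on $w$ (and $\beta=\infty$ if $I_e=\emptyset$). The test in step 2(b) says that $V(w_e)>V(0)+\delta$. Hence $\beta>V(0)+\delta$, and so $V(0)=\alpha$. This gives $w_e>\delta$ and $V(\delta)=V(0)+\delta$.

Reducing the weight to $\delta$ therefore leaves the current block with value exactly $K_0$. This value becomes final when $\rho$ moves to $t_e$. So each order in $R$ closes its own block of value $K_0$, and the last block has value $Z\le K_0$. □

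**Lemma 3.** *The solution $(b,l,z)$ is dual feasible.*

*Proof.* For (D1), let $c=\max\{f^{it}_{rs},g^{it}_s\}$. A layer $e$ of $(i,t)$ that is counted in neither $l^{it}_s$ nor $z^{it}_r$ has $s\notin I_e$ and $r_e\ge r$. So either $\theta_e<g^{it}_s$, or $\theta_e<f^{it}_{r_es}\le f^{it}_{rs}$. In both cases $\theta_e<c$. By (1), these layers have total value at most $c\le h^{it}_{rs}$.

The left side of (D2) is the load of $(i,s)$, which is at most $K_i$.

The left side of (D3) is the total value of the layers with $r_e<r\le t_e$. Warehouse orders opened after the insertion of $e$ have time at least $t_e$. So each of these layers has as its anchor the largest $q\in R\cup\{0\}$ with $q<r$. They all lie in $B_q$, and Lemma 2 applies. □

It remains to bound the holding cost.

**Lemma 4.** *Each demand $(i,t)$ can be served by open orders, at a holding cost of at most twice the total weight of its layers missed by $S$.*

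*Proof.* Lemma 3, with $r=s=t$, gives $b^{it}\le g^{it}_t+K_i+K_0<c_{m+1}$. The layers of $(i,t)$ have total weight $c_{m+1}$, so one of them has $v_e<w_e$, and it is hit by Lemma 1.

Let $e$ be a hit layer of $(i,t)$ of least height, and let $s\in I_e\cap S_i$. All lower layers of $(i,t)$ are missed, so by (1) the missed weight is at least $\theta_e$. Since $I_e\neq\emptyset$, we have $r_e\in R$.

If $r_e\le s$, use the warehouse order at $r_e$ and the retailer order at $s$, at cost $f^{it}_{r_es}+g^{it}_s\le2\theta_e$. Otherwise $s\le s^+\le r_e\le t$. Both the warehouse and the retailer order at $s^+$, and this pair costs $g^{it}_{s^+}\le g^{it}_s\le\theta_e$. □

**Theorem 1.** *For holding costs $h=f+g$ with nonnegative $f$ and $g$ satisfying properties 1–3, the algorithm of Section 4 finds in polynomial time a solution of OWMR and a feasible dual solution $(b,l,z)$, such that the solution costs at most $3\sum_{i,t}b^{it}$. In particular, it is a primal-dual 3-approximation, and hence a 5-approximation, in Pedrosa's model of independent holding costs.*

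*Proof.* Both solutions are feasible by Lemmas 3 and 4. Retailer $i$ places at most $2|S_i|$ orders. By Lemma 4, and then Lemmas 1 and 2, the total cost is at most

$$K_0|R|+2\sum_iK_i|S_i|+2\sum_{e\text{ missed by }S}w_e\ =\ K_0|R|+2\,C(S)\ \le\ 3\sum_ev_e\ =\ 3\sum_{i,t}b^{it}.$$

There are $O(NT^3)$ original layers, and each causes at most one split and three runs of Greedy. Once the costs are scaled to integers, all weights and values are integers bounded by the total weight. The running time is therefore polynomial. □

## References

Arkin, E., Joneja, D., and Roundy, R. (1989). Computational complexity of uncapacitated multi-echelon production planning problems. *Operations Research Letters*, 8(2):61–66.

DeMatteis, J. J. (1968). An economic lot-sizing technique I: The part-period algorithm. *IBM Systems Journal*, 7(1):30–38.

Gayon, J.-P., Massonnet, G., Rapine, C., and Stauffer, G. (2017). Fast approximation algorithms for the one-warehouse multi-retailer problem under general cost structures and capacity constraints. *Mathematics of Operations Research*, 42(3):854–875.

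Hoffman, A. J., Kolen, A. W. J., and Sakarovitch, M. (1985). Totally-balanced and greedy matrices. *SIAM Journal on Algebraic and Discrete Methods*, 6(4):721–730.

Kolen, A. W. J. (1983). Solving covering problems and the uncapacitated plant location problem on trees. *European Journal of Operational Research*, 12(3):266–278.

Levi, R., Roundy, R. O., and Shmoys, D. B. (2006). Primal-dual algorithms for deterministic inventory problems. *Mathematics of Operations Research*, 31(2):267–284.

Levi, R., Roundy, R. O., Shmoys, D. B., and Sviridenko, M. (2008). A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Science*, 54(4):763–776.

Pedrosa, L. L. C. (n.d.). A primal-dual approximation algorithm for the one-warehouse multiple-retailer problem. Institute of Computing, University of Campinas.

Stauffer, G., Massonnet, G., Rapine, C., and Gayon, J.-P. (2011). A simple and fast 2-approximation algorithm for the one-warehouse multi-retailers problem. In *Proceedings of the Twenty-Second Annual ACM-SIAM Symposium on Discrete Algorithms*, p. 67–79.
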